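# Generic stochastic block models visited by random walks: minimax rates and the sparsity threshold $n^{-4/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran and Vo estimate a dense stochastic block model from the graph spanned by $n$ steps of a random walk. We determine how far the density can be lowered, and how accurate an estimator can be, when only this graph and the order of the visits are observed. The number $Q\ge2$ of classes is fixed and known, and the connection probabilities are multiplied by a known factor $\rho$. For generic parameters, consistent estimation is possible if and only if $\rho\gg n^{-4/3}$, whatever the value of $Q$. Around such parameters we obtain the minimax rates at every density. For the class proportions we also obtain the exact local minimax constants when $n^{-4/3}\ll\rho\ll n^{-1}$ and when $\rho\gg n^{-1}$. Finally, for $Q\ge3$, a uniform sample of vertices cannot estimate the proportions unless $\rho\gg n^{-5/4}$. The biased walk therefore succeeds at densities where unbiased sampling fails.

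## 1. Introduction

In a chain-referral survey, each participant recruits the next one among his or her contacts [9]. Well-connected individuals are over-represented, and the ties observed inside the sample can be used to correct this bias. Tran and Vo [15] study the correction for a random walk on a dense stochastic block model (SBM), building on the limit theorem of Athreya and Röllin [3]. They prove that a de-biased estimator is consistent when the types and positions of the vertices are observed. When only the adjacency matrix is available, they propose two procedures and assess them by simulation. In a large population, however, two participants rarely know each other unless one recruited the other. We ask how many such ties are needed, and how well they can be used.

Most earlier results concern independently sampled vertices. Likelihood estimators are asymptotically normal when the mean degree grows faster than $\log n$ [6]. The closest result to ours is that of Bickel, Chen and Levina [5]. Under non-degeneracy conditions, they obtain $\sqrt n$-consistent estimators from tree counts when the mean degree is bounded away from zero and is $o(\sqrt n)$. Gunderson, Bravo-Hermsdorff and Orbanz [8] invert such counts explicitly by a matrix pencil. Models with equal and bounded expected degrees are treated in [11, 1]. For chain-referral samples, sparse graph limits and the limit of the exploration process are studied in [4, 16]. To our knowledge, no rate or lower bound has been published for the model of [15].

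Fix $Q\ge2$. Let $\Theta$ be the set of $\theta=(\alpha,\pi)$, where $\alpha$ is a probability vector with $Q$ positive entries and $\pi$ is a symmetric $Q\times Q$ matrix with entries in $(0,1)$. Put
$$\bar\pi_q=\sum_r\pi_{qr}\alpha_r,\qquad \bar\pi=\sum_q\alpha_q\bar\pi_q,\qquad P_{qr}=\frac{\pi_{qr}\alpha_r}{\bar\pi_q}.$$
Let $\rho=\rho_n\in(0,1]$ be known. Multiplying the SBM graphon by $\rho$ does not change the walk, so the construction of [15] takes the following form.

**Definition 1.1.** The types $Z_1,\dots,Z_n$ form a Markov chain with initial law $\alpha$ and transition matrix $P$. The symmetric adjacency matrix $Y$ satisfies $Y_{i,i+1}=1$. Given $Z$, the variables $Y_{ij}$ with $j\ge i+2$ are independent Bernoulli variables with means $\rho\pi_{Z_iZ_j}$. We call these additional edges *chords*.

Only $Y$ is observed. For $\rho=1$, this is observation scheme (iii) of [15]. We write
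$$\varepsilon=n\rho$$
for the order of magnitude of the number of chords per vertex.

On a small ball around a generic parameter, that is, one outside the zero set of a certain nonzero polynomial, we prove that the minimax mean square errors have the following orders.

| Density | Risk for $\alpha$ | Risk for $\pi$ |
|---|---|---|
| $n^{-1}\le\rho\le1$ | $n^{-1}$ | $(n^2\rho)^{-1}$ |
| $n^{-4/3}\le\rho\le n^{-1}$ | $(n^4\rho^3)^{-1}$ | $(n^4\rho^3)^{-1}$ |
| $\rho\le n^{-4/3}$ | $1$ | $1$ |

At the threshold there are about $n^{2/3}$ chords, so almost every vertex has none. The exponent comes from clusters of chords whose endpoints are close along the walk. There are about $n\varepsilon^k$ clusters of $k$ chords. Clusters of at most two chords reveal only $2Q-1$ functions of $\theta$, and these leave $\alpha$ locally free. Clusters of three chords reveal all of $\theta$, because the distances between their endpoints can be varied.

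Section 2 introduces these clusters. Section 3 constructs the estimator. It combines the matrix pencil of [8] with the principle that three observations identify a hidden Markov model [2, 10]. Section 4 proves the lower bounds. We use moment matching, as for mixtures [17], after cutting the sample into independent pieces by Markov chain splitting [12] and a percolation argument in the spirit of [13]. Section 5 gives exact constants, and Section 6 compares the walk with uniform sampling.

## 2. Probabilistic setting

Throughout, $\theta$ ranges over a fixed compact subset of $\Theta$ and $n$ is large enough. The positive constants $c,C$ do not depend on $n$, on $\rho$, or on $\theta$ in that set. Balls are closed, have positive radius and are contained in $\Theta$.

### 2.1. The chain of types and its bias

The matrix $P$ is reversible with respect to $m_q=\alpha_q\bar\pi_q/\bar\pi$, which is denoted by $\widetilde\alpha_q$ in [15]. We write $\langle f,f'\rangle=\sum_qm_qf_qf'_q$, and $\odot$ for the entrywise product. Set
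$$\Pi=\mathbf 1m^T,\qquad W=\pi\,\mathrm{diag}(m),\qquad d=W\mathbf 1,\qquad \mu=\langle d,\mathbf 1\rangle,\qquad \bar d=d-\mu\mathbf 1 .$$
A vertex of type $q$ has about $\varepsilon d_q$ chords on average.

**Assumption 1.** We have $d_1<\dots<d_Q$, and the vectors $\mathbf 1,d,Pd,\dots,P^{Q-2}d$ form a basis of $\mathbb R^Q$.

A parameter satisfying Assumption 1 is called *regular*. The ordering of the $d_q$ fixes the labels of the classes.

The de-biasing equation of [15, Section 4.2.2] is a symmetric case of Sinkhorn's scaling problem [14]. We recall why it is well posed.

**Lemma 2.1.** *For a positive vector $m$ and a symmetric matrix $\pi$ with positive entries, the equation $x\odot(\pi x)=m$ has a unique positive solution. The map $S(m,\pi)=x/\sum_qx_q$ is smooth. If $m$ is the stationary law associated with $(\alpha,\pi)$, then $S(m,\pi)=\alpha$.*

*Proof.* With $x_q=e^{y_q}$, the solutions are the critical points of
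$$\frac12\sum_{q,r}\pi_{qr}e^{y_q+y_r}-\sum_qm_qy_q.$$
Since every $\pi_{qq}$ is positive, this function is coercive and has a positive definite Hessian. This gives existence and uniqueness, and the implicit function theorem gives smoothness. For the last claim, take $x=\alpha/\sqrt{\bar\pi}$. ∎

We call the walk *unbiased* if $m=\alpha$. This happens exactly when $d$ is constant. Indeed, $m=\alpha$ gives $d=\pi\alpha=\bar\pi\mathbf 1$. Conversely, if $d=\mu\mathbf 1$, then $x=m/\sqrt\mu$ solves the equation. In particular, for $Q=2$, Assumption 1 holds up to relabelling if and only if the walk is biased.

We also need some standard mixing estimates. Choose $\delta_0>0$ so that all entries of $\alpha,m,P,\pi$ are at least $2\delta_0$. For $0\le\delta\le\delta_0$, put
$$R=\frac{P-\delta\Pi}{1-\delta}.$$
This stochastic matrix has stationary law $m$ and entries at least $\delta_0$, and
$$R^j=\Pi+(1-\delta)^{-j}(P^j-\Pi).\tag{2.1}$$
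Doeblin's bound gives $\|R^j-\Pi\|\le C(1-\delta_0)^j$. Differentiating the identity $R^j-\Pi=(R-\Pi)^j$ for $j\ge1$, we find $\lambda<1$ such that, uniformly in $\delta$,
$$\|R^j-\Pi\|+\|\partial_\theta(R^j-\Pi)\|\le C\lambda^j.\tag{2.2}$$

For fixed $L\ge0$, let $\nu^{(n)}$ be the empirical law of the words $(Z_i,\dots,Z_{i+L})$, $i\le n-L$, and let $\nu$ be their stationary law. Then
$$\mathbb E|\nu^{(n)}-\nu|^4\le Cn^{-2}.\tag{2.3}$$
Indeed, by (2.2) the Poisson equation for the chain of words has a bounded solution. Each centred word count is thus a bounded term plus a martingale with bounded increments, and Azuma's inequality applies.

### 2.2. Patterns and their densities

**Definition 2.2.** A *pattern* $F$ of order $k\ge1$ is a tree $(V,E)$ with $k$ edges, together with an integer *offset* $s(v,e)\ge0$ for each node $v$ and each edge $e$ containing it. We require $\min_es(v,e)=0$ for every $v$. The *density* of $F$ is
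$$t_\theta(F)=\mathbb E\prod_{e=\{v,v'\}\in E}\pi\big(\xi^v_{s(v,e)},\xi^{v'}_{s(v',e)}\big),\tag{2.4}$$
where the $\xi^v$ are independent stationary chains with transition matrix $P$.

A node represents a stretch of the walk, and its offsets locate the endpoints of the chords in that stretch. Isomorphisms of patterns are tree isomorphisms that preserve offsets. We write $\mathrm{aut}(F)$ for the number of automorphisms, and $\mathcal F_k$ for the set of patterns of order $k$ up to isomorphism.

The only density of order one is $\mu$. The densities of order two are
$$\langle d,P^jd\rangle=\mu^2+c_j,\qquad\text{where } c_j=\langle\bar d,P^j\bar d\rangle,\quad j\ge0.$$
Patterns of order three are stars or paths. Their densities are, for $s,s'\in\mathbb Z$,
$$\mathrm{St}(s,s')=\mathbb E\big[d(\xi_s)\,d(\xi_0)\,d(\xi_{s'})\big],\qquad \mathrm{Pa}(s,s')=\langle P^{|s|}d,\,WP^{|s'|}d\rangle .$$

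### 2.3. What two chords leave undetermined

Define $\Psi:\Theta\to\mathbb R^{2Q-1}$ by
$$\Psi(\theta)=\big(\mu,\ \langle d,d\rangle,\ \langle d,Pd\rangle,\dots,\langle d,P^{2Q-3}d\rangle\big).$$

**Proposition 2.3.**

*(i) The value of $\Psi(\theta)$ determines all densities of order at most two.*

*(ii) Outside the zero set of a nonzero polynomial, $\theta$ is regular up to relabelling, $\partial_\pi\Psi(\theta)$ has rank $2Q-1$, and $\partial_\alpha\mu(\theta)\ne0$.*

Derivatives in $\alpha$ are taken along the simplex. We call $\theta$ *generic* if it has the three properties in (ii). Generic parameters form an open set of full measure.

*Proof.* (i) The operator $P$ is self-adjoint on $\mathbf 1^\perp$. Hence the $c_j$ are the moments of a measure with at most $Q-1$ atoms. The difference of two such measures has at most $2Q-2$ atoms. If its moments of orders $0,\dots,2Q-3$ vanish, it is zero by the Vandermonde determinant.

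(ii) All quantities involved are rational in $\theta$ and are defined whenever $\alpha$ and $\pi$ have positive entries. It therefore suffices to find, for each property, one such point where it holds. For the last property, observe that $\mu=m^T\pi m$ tends to $\pi_{qq}$ as $\alpha$ tends to the $q$th vertex of the simplex.

For the other two, fix $\alpha$. Take a positive non-constant vector $w$, and put $m=\alpha\odot w/(\alpha\cdot w)$. Take a matrix $B$ that is self-adjoint in $L^2(m)$ and satisfies $B\mathbf 1=0$. These pairs $(w,B)$ form a smooth manifold. For small $z$, the matrix
$$\pi_{qr}=w_qw_r\,(1+zB_{qr}/m_r)$$
is symmetric with positive entries. We have $\bar\pi_q=(\alpha\cdot w)w_q$, so the stationary law is indeed $m$. Moreover,
$$P=\Pi+zB,\qquad d=\langle w,\mathbf 1\rangle w+z\,w\odot Bw,\qquad P^j\bar d=z^jB^j\bar d.$$

For regularity, choose $w$ strictly increasing. Choose $B$ so that $w-\langle w,\mathbf 1\rangle\mathbf 1$ is a cyclic vector for $B$ on $\mathbf 1^\perp$. Assumption 1 then holds for small $z\neq0$.

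For the rank, consider
$$G_z(w,B)=\Big(\mu,\ \frac{c_0}{\mu^2},\ \Big(\frac{\langle\bar d,B^j\bar d\rangle}{c_0}\Big)_{1\le j\le2Q-3}\Big),$$
which is jointly smooth near $z=0$. We claim that the image of $G_0$ has nonempty interior.

- Its second coordinate is $\mathrm{Var}_m(w)/\langle w,\mathbf 1\rangle^2$. This is positive and tends to zero as $w\to\mathbf 1$, so it takes an interval of values.
- Rescaling $w$ preserves the second coordinate and gives the first, $\langle w,\mathbf 1\rangle^2$, any positive value.
- For each $w$, every probability measure with $Q-1$ atoms is the spectral measure of $\bar d/\sqrt{c_0}$ for some $B$. The moments of orders $1,\dots,2Q-3$ of these measures fill an open set. Indeed, the Jacobian of the map from masses and atoms to the moments of orders $0,\dots,2Q-3$ is a confluent Vandermonde determinant times the product of the masses.

This proves the claim. By Sard's theorem, $G_0$ has rank $2Q-1$ at some point, and so does $G_z$ for small $z\ne0$. For such $z$ we have $\langle\bar d,B^j\bar d\rangle=z^{-j}c_j$, so $G_z$ factors smoothly through $\pi\mapsto\Psi(\alpha,\pi)$. The latter map therefore has rank $2Q-1$ somewhere. ∎

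Near a generic $\theta_0$, the level set of $\Psi$ is a manifold of dimension $Q(Q-1)/2$. Its tangent space is
$$T=\ker D\Psi(\theta_0).$$
We write its vectors as $h=(h_\alpha,h_\pi)$. By the rank condition, $h_\alpha$ can be any vector with sum zero.

## 3. Estimation by counting patterns

Define
$$r_n^\alpha=\min\Big\{1,\frac1{n\min(1,\varepsilon^3)}\Big\},\qquad r_n^\pi=\min\Big\{1,\frac1{n\min(\varepsilon,\varepsilon^3)}\Big\}.$$

**Theorem 3.1.** *The estimator $\widehat\theta=(\widehat\alpha,\widehat\pi)$ of Definition 3.3 depends only on $Y$, $Q$ and $\rho$. Uniformly on every compact set of regular parameters, and for all $\rho\in(0,1]$,*
$$\mathbb E_\theta|\widehat\alpha-\alpha|^2\le Cr_n^\alpha,\qquad \mathbb E_\theta|\widehat\pi-\pi|^2\le Cr_n^\pi .$$

### 3.1. Empirical densities

Fix a finite family of patterns, and let $L$ be their largest offset. A *placement* of a pattern $F$ of order $k$ is a vector $a\in\{1,\dots,n-L\}^V$ whose entries are at mutual distance at least $2L+2$. It assigns to each edge $e=\{v,v'\}$ the pair
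$$a(e)=\{a_v+s(v,e),\ a_{v'}+s(v',e)\}.$$
These $k$ pairs are distinct, and none is a step of the walk. Set
$$\widehat t(F)=\frac1{n^{k+1}\rho^k}\sum_a\prod_{e\in E}Y_{a(e)}.$$
Let $t^{(n)}(F)$ be defined by (2.4) with the words $(\xi^v_0,\dots,\xi^v_L)$ drawn independently from $\nu^{(n)}$.

**Lemma 3.2.** *For a pattern $F$ of order $k$ in the family,*
$$\mathbb E\big(\widehat t(F)-t^{(n)}(F)\big)^2\le C\sum_{j=1}^k\frac1{n\varepsilon^j},\qquad \mathbb E\big(t^{(n)}(F)-t_\theta(F)\big)^2\le\frac Cn.\tag{3.1}$$
*If $\varepsilon\le1$ and $F,F'\in\mathcal F_3$ belong to the family, then*
$$n\varepsilon^3\,\mathbb E\big[(\widehat t(F)-t_\theta(F))(\widehat t(F')-t_\theta(F'))\big]=\mathbf 1_{F=F'}\,\mathrm{aut}(F)\,t_\theta(F)+O(\varepsilon+n^{-1/2}).\tag{3.2}$$

*Proof.* All but $O(n^k)$ vectors in $\{1,\dots,n-L\}^V$ are placements. Hence
$$\mathbb E[\widehat t(F)\mid Z]=t^{(n)}(F)+O(1/n).$$
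Also $|t^{(n)}(F)-t_\theta(F)|\le C|\nu^{(n)}-\nu|$, so (2.3) gives the second bound in (3.1).

Given $Z$, the products attached to two placements are independent unless they share a pair. Suppose that they share exactly $j\ge1$ pairs. Any $j$ edges of a tree cover at least $j+1$ nodes. Once the first placement is fixed, these nodes of the second have $O(1)$ possible positions. There are thus $O(n^{2k+1-j})$ such couples of placements, and each has covariance between $0$ and $\rho^{2k-j}$. After normalization they contribute $O(1/(n\varepsilon^j))$. Since $n^{-2}\le1/(n\varepsilon)$, the first bound follows.

For (3.2), the same count applies to a placement of $F$ and a placement of $F'$. The conditional means and the terms with $j\le2$ contribute $O(1/(n\varepsilon^2))$.

It remains to treat $j=3$. In a placement, endpoints belonging to the same node are within distance $L$. Endpoints belonging to different nodes are at distance at least $L+2$. The three pairs therefore determine the pattern, and they determine the placement up to an automorphism. The contribution of $j=3$ to the conditional covariance is thus
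$$\mathbf 1_{F=F'}\,\frac{\mathrm{aut}(F)}{n\varepsilon^3}\Big(\mathbb E[\widehat t(F)\mid Z]+O(\rho^3)\Big).$$
Taking expectations gives (3.2). ∎

### 3.2. From densities to parameters

For a regular parameter, consider the basis
$$(f_1,\dots,f_Q)=\begin{cases}(\mathbf 1,d,Pd,\dots,P^{Q-2}d)&\text{if }\varepsilon\le1,\\ (\mathbf 1,d,d^{\odot2},\dots,d^{\odot(Q-1)})&\text{if }\varepsilon>1.\end{cases}$$
The second basis is the one used in [8]. Form the symmetric matrices
$$M^0_{ij}=\langle f_i,f_j\rangle,\qquad M^1_{ij}=\langle f_i,d\odot f_j\rangle,\qquad M^2_{ij}=\langle f_i,Wf_j\rangle .$$
Apart from $M^0_{11}=1$, their entries are pattern densities. For the second basis, the patterns are stars and double stars with all offsets zero. For the first, reversibility shows that each entry is one of
$$\mu,\qquad\langle d,P^sd\rangle,\qquad\mathrm{St}(-s,s'),\qquad\mathrm{Pa}(s,s'),\qquad s,s'\ge0 .$$
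These have order at most three for every $Q$.

**Definition 3.3.** Replace the densities in $M^0,M^1,M^2$ by their empirical versions, using the same pattern for symmetric entries. Let $E_1,\dots,E_Q$ be the spectral projectors of $(\widehat M^0)^{-1}\widehat M^1$, in increasing order of the eigenvalues. With $e_1$ the first coordinate vector, put
$$\omega_q=E_qe_1,\qquad \widehat m_q=\omega_q^T\widehat M^0\omega_q,\qquad \widehat\pi_{qr}=\frac{\omega_q^T\widehat M^2\omega_r}{\widehat m_q\widehat m_r},\qquad \widehat\alpha=S(\widehat m,\widehat\pi).$$
If the eigenvalues are not real and simple, if a step is undefined, or if the result is outside $\Theta$, return a fixed point of $\Theta$.

Let $\mathcal A$ denote this map from triples of symmetric matrices to $\Theta$.

### 3.3. Proof of Theorem 3.1

Let $\Phi$ have columns $f_1,\dots,f_Q$, and write $D_m=\mathrm{diag}(m)$ and $D_d=\mathrm{diag}(d)$. Then
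$$M^0=\Phi^TD_m\Phi,\qquad M^1=\Phi^TD_mD_d\Phi,\qquad M^2=\Phi^TD_m\pi D_m\Phi.\tag{3.3}$$
It follows that $(M^0)^{-1}M^1=\Phi^{-1}D_d\Phi$, whose projectors are $\Phi^{-1}e_qe_q^T\Phi$. Since $\Phi e_1=\mathbf 1$, the exact matrices give $\omega_q=\Phi^{-1}e_q$. Consequently,
$$\mathcal A(M)=(S(m,\pi),\pi)=\theta.$$

Simple eigenvalues and their projectors depend smoothly on the matrix. By Lemma 2.1, $\mathcal A$ is therefore smooth near each of these triples. It is also bounded everywhere. Hence, for $M$ in a compact set of such triples and for every triple $M'$,
$$|\mathcal A(M')-\mathcal A(M)|\le C|M'-M|.\tag{3.4}$$

**Case 1: $\varepsilon\le1$.** All patterns used have order at most three. By (3.1) and (3.4), $\mathbb E|\widehat\theta-\theta|^2\le C/(n\varepsilon^3)$. The error is also bounded, which proves both claims.

**Case 2: $\varepsilon>1$.** Here $L=0$, and $\nu^{(n)}$ is the vector $m^{(n)}$ of empirical type frequencies. Let $\mathcal E$ be the event $|m^{(n)}-m|\le c$, with $c$ small. By (2.3), $\mathbb P(\mathcal E^c)\le C/n^2$.

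The matrices built from the $t^{(n)}(F)$ have exactly the form (3.3), with $m^{(n)}$ in place of $m$, with $\pi m^{(n)}$ in place of $d$, and with the true $\pi$. On $\mathcal E$, the map $\mathcal A$ sends them to $(S(m^{(n)},\pi),\pi)$. Thus (3.1) and (3.4) give
$$\mathbb E\Big[\big|\widehat\theta-(S(m^{(n)},\pi),\pi)\big|^2\,\mathbf 1_{\mathcal E}\Big]\le\frac C{n\varepsilon}.\tag{3.5}$$
As $\varepsilon\le n$, this proves the bound for $\pi$. The bound for $\alpha$ follows from (2.3) and the smoothness of $S$. ∎

## 4. Lower bounds

**Theorem 4.1.** *Let $Q\ge2$, and let $\mathcal B$ be any ball in $\Theta$.*

*(i) There is $c>0$ such that, for large $n$, all $\rho\in(0,1]$ and all estimators based on $Y$,*
$$\sup_{\theta\in\mathcal B}\mathbb E_\theta|\widehat\alpha-\alpha|^2\ge c\,r_n^\alpha,\qquad \sup_{\theta\in\mathcal B}\mathbb E_\theta|\widehat\pi-\pi|^2\ge c\,r_n^\pi .$$

*(ii) If an estimator of $\alpha$, or of $\pi$, is consistent at every point of $\mathcal B$, then $n^4\rho^3\to\infty$.*

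*(iii) Let $(\alpha,\pi)$ be generic. For every $\alpha'$ close enough to $\alpha$, there is a fixed $\pi'$ such that the total variation distance between the laws of $Y$ under $(\alpha,\pi)$ and $(\alpha',\pi')$ tends to zero whenever $n^4\rho^3\to0$.*

Theorems 3.1 and 4.1 together give the table in the introduction.

### 4.1. Information carried by the chords

For a smooth curve $u\mapsto\theta_u$ in $\Theta$, defined on a compact interval, let $I_n(u)$ be the Fisher information of $Y$ about $u$. A dot denotes differentiation in $u$.

**Proposition 4.2.** *Fix $k\ge2$, and suppose that all densities of order less than $k$ are constant along the curve. Then, for $\varepsilon\le1$,*
$$\sup_uI_n(u)\le C(n\varepsilon^k+\varepsilon).$$
*The laws of $Y$ at any two points of the curve are within total variation distance $C(n\varepsilon^k+\varepsilon)^{1/2}$.*

The observed graph is connected, and its missing edges also carry information. The proof removes both sources of dependence by revealing additional variables whose law does not involve $\theta$.

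*Proof.* Fix $\delta\in(0,\delta_0]$ and take $n\ge1/\delta$. Constants in this proof may depend on $\delta$.

**Step 1: a richer experiment.** Cut each link $\{i,i+1\}$ independently with probability $\delta$. This divides $\{1,\dots,n\}$ into *segments*. On the segments, run independent chains with transition matrix $R$. Start the first from $\alpha$ and the others from $m$. Since $P=\delta\Pi+(1-\delta)R$, the resulting sequence has the law of $Z$.

Independently, declare each pair with $j\ge i+2$ a *candidate* with probability $\rho/\delta$. Given the types, attach to each candidate an independent Bernoulli *mark* $U_{ij}$ with mean $\delta\pi_{Z_iZ_j}$. The candidates with mark one have the law of the chords.

Reveal the cuts, the candidates and the marks. This can only increase the Fisher information. Form the multigraph whose nodes are the segments and whose edges are the candidates, with loops allowed. The law of the cuts and candidates does not depend on $\theta$. Given them, the marks in different components are independent. Therefore
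$$I_n(u)\le\mathbb E\sum_{\mathcal C}I(\mathcal C),\tag{4.1}$$
where $I(\mathcal C)$ is the conditional information of the marks in the component $\mathcal C$.

**Step 2: small trees carry no information.** Call a component *plain* if it is a tree and does not contain the first segment. A plain component with at least one edge defines a pattern, whose offsets are the positions of the endpoints relative to the leftmost endpoint in each segment.

Let $t^\delta(F)$ be the density (2.4) with $R$ in place of $P$. At each node, the joint law of the types is a product of $m$ and of factors $R^j$, one for each gap between successive distinct offsets. Expand each factor by (2.1). Choosing $\Pi$ at a gap splits the node into two independent stationary pieces, and so splits the tree into two patterns. Thus $t^\delta(F)$ is a polynomial in densities $t_\theta(F')$ of order at most that of $F$, with coefficients independent of $\theta$. In particular, $t^\delta(F)$ is constant along the curve if $F$ has order less than $k$.

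For a set $E'$ of edges in a plain component,
$$\mathbb E\prod_{e\in E'}U_e=\delta^{|E'|}\prod_it^\delta(F_i),\tag{4.2}$$
where the $F_i$ are the patterns formed by the components of $E'$. These moments determine the law of the marks. Hence $I(\mathcal C)=0$ for every plain component with fewer than $k$ edges.

**Step 3: any component satisfies $I(\mathcal C)\le C|E(\mathcal C)|$.** Reveal also the types at the endpoints of its edges. Within a segment, these types form a Markov chain whose transitions are positive powers of $R$. Its initial law is $m$ or has the form $\alpha^TR^j$. All these probabilities are at least $\delta_0$, and their derivatives are uniformly bounded by (2.2). By the chain rule for Fisher information, each endpoint contributes at most $C$. Given the types, so does each mark.

**Step 4: few edges remain.** Call an edge *$k$-exceptional* unless it belongs to a plain component with fewer than $k$ edges. We claim that
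$$\mathbb E\,\#\{k\text{-exceptional edges}\}\le C(n\varepsilon^k+\varepsilon).\tag{4.3}$$

Such an edge lies in a connected subgraph with $j$ edges and $p$ nodes other than the first segment, where one of the following holds.

- $j=k$ and $p\le k+1$. This covers components with at least $k$ edges.
- $1\le j<k$ and $p\le j$. This covers smaller components that contain a cycle or the first segment.

There are at most $n$ segments, and their lengths are bounded by independent geometric variables $N_1,\dots,N_n$ of parameter $\delta$. Fix the indices $i_1,\dots,i_p$ of the segments. The expected number of sets of $j$ candidates inside the union of these segments and the first one is at most
$$(\rho/\delta)^j\,\mathbb E(N_1+N_{i_1}+\dots+N_{i_p})^{2j}\le C\rho^j.$$
Summing over the indices gives $Cn^p\rho^j$. This is at most $Cn\varepsilon^k$ in the first case and at most $C\varepsilon$ in the second, which proves (4.3).

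Inserting Steps 2–4 in (4.1) gives the bound on $I_n$. By the Cauchy–Schwarz inequality, the total variation distance is at most $\frac12\int\sqrt{I_n(u)}\,du$. ∎

**Example 4.3.** For $Q=2$, consider the two regular parameters
$$\alpha=(0.7,\,0.3),\quad\pi=\begin{pmatrix}0.09&0.21\\0.21&0.49\end{pmatrix},\qquad \alpha'=(0.9,\,0.1),\quad\pi'=\begin{pmatrix}0.16&0.36\\0.36&0.81\end{pmatrix}.$$
They are the endpoints of the curve $\pi=ww^T$, $\alpha_q\propto m_q/w_q$, where
$$m=(u,1-u),\qquad w=\Big(\tfrac12-\tfrac15\sqrt{\tfrac{1-u}u},\ \tfrac12+\tfrac15\sqrt{\tfrac u{1-u}}\Big),\qquad \tfrac12\le u\le\tfrac45.$$
Along it, $P=\Pi$, $d=w/2$, and the mean and variance of $w$ under $m$ are constant. Proposition 4.2 applies with $k=3$. When $\rho\ll n^{-4/3}$, no test asymptotically does better than chance between these models, although the second class makes up 30% of one population and 10% of the other.

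**Remark 4.4.** Some condition such as Assumption 1 is necessary. If the walk is unbiased, then $d=\bar\pi\mathbf 1$. Integrating out leaves shows that every density of order $k$ equals $\bar\pi^k$. This remains true along the curve $\pi_u=(1-u)\pi+u\bar\pi\mathbf 1\mathbf 1^T$. If $\rho\le n^{-1-b}$ for some $b>0$, Proposition 4.2 with $k>1/b$ shows that the model is asymptotically indistinguishable from an Erdős–Rényi model. For two classes, the bias of the walk is thus exactly what makes estimation possible at such densities.

### 4.2. Proof of Theorem 4.1

We use the van Trees inequality [7] with the squared-cosine prior density $p_b$ on $[-b,b]$, whose information is less than $10/b^2$. For a smooth real function $\psi$ and any estimator $\widehat\psi$, it gives
$$\int\mathbb E_{\theta_u}\big(\widehat\psi-\psi(u)\big)^2p_b(u)\,du\ \ge\ \frac{\inf_{|u|\le b}\dot\psi(u)^2}{\sup_{|u|\le b}I_n(u)+10/b^2}.\tag{4.4}$$
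Its regularity conditions hold because the sample space is finite and the probabilities are positive and smooth. Choose a generic $\theta_0$ in the interior of $\mathcal B$.

**Case 1: $\varepsilon\le1$.** Choose $h\in T$ with $\partial_\alpha\mu\cdot h_\alpha\ne0$. Since $\mu$ is a coordinate of $\Psi$, both $h_\alpha$ and $h_\pi$ are nonzero. Take a curve through $\theta_0$ with tangent $h$ inside the level set of $\Psi$. By Propositions 2.3(i) and 4.2, $I_n\le C(n\varepsilon^3+1)$.

Apply (4.4), with $b$ small and fixed, to a coordinate of $\alpha$ and to a coordinate of $\pi$ with nonzero derivatives. Both integrated risks are at least $c/(n\varepsilon^3+1)$.

**Case 2: $\varepsilon>1$.** If $\alpha$ varies and $\pi$ is fixed, the information in $(Z,Y)$ equals that in $Z$, which is at most $Cn$. If $\alpha$ is fixed and $\pi_u=(1+u)\pi$, the law of $Z$ does not change. Each pair then contributes at most $C\rho$, so the information is at most $Cn\varepsilon$. Inequality (4.4) completes the proof of (i).

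For (ii), we may truncate the estimator so that it is bounded. Consistency and dominated convergence make the integrated risk in Case 1 tend to zero. This is impossible along a subsequence on which $n\varepsilon^3=n^4\rho^3$ is bounded.

For (iii), the rank condition and the implicit function theorem give a smooth map $\alpha'\mapsto\pi(\alpha')$ near $\alpha$, with $\pi(\alpha)=\pi$ and $\Psi(\alpha',\pi(\alpha'))$ constant. Apply Proposition 4.2 with $k=3$ along the segment from $\alpha$ to $\alpha'$. ∎

## 5. Exact constants

Surveys often aim at a population mean $\ell\cdot\alpha=\sum_q\ell_q\alpha_q$. Fix a non-constant vector $\ell$ and a generic $\theta_0$, labelled so that it is regular. Define
$$\mathcal R_n(\eta)=\inf_{\widehat\psi}\ \sup_{|\theta-\theta_0|\le\eta}\mathbb E_\theta(\widehat\psi-\ell\cdot\alpha)^2 .$$
As usual for a local minimax risk, the estimator may depend on the ball. We write $\mathcal R_n\sim v_n$ if the lower and upper limits in $n$ of $\mathcal R_n(\eta)/v_n$ both tend to one as $\eta\to0$.

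At $\theta_0$, let $g_q=\alpha_q(\ell_q-\ell\cdot\alpha)/m_q$, so that $g\in\mathbf 1^\perp$. Inverses of polynomials in $P$ are taken on $\mathbf 1^\perp$. For $h\in T$, put
$$J(h)=\sum_{F\in\mathcal F_3}\frac{(\partial_ht_\theta(F))^2}{\mathrm{aut}(F)\,t_\theta(F)}=\sum_{s,s'\in\mathbb Z}\Big[\frac{(\partial_h\mathrm{St}(s,s'))^2}{6\,\mathrm{St}(s,s')}+\frac{(\partial_h\mathrm{Pa}(s,s'))^2}{2\,\mathrm{Pa}(s,s')}\Big].$$
The second expression follows from the orbit–stabilizer formula.

**Theorem 5.1.** *Let $\theta_0$ be generic and $\ell$ non-constant.*

*(i) If $n\rho\to\infty$, then*
$$\mathcal R_n\sim\frac{\langle g,(I-P^2)^{-1}g\rangle}n .$$
*The estimator $\ell\cdot\widehat\alpha$ of Definition 3.3 attains this risk. The lower bound remains valid if the types and $\pi$ are known.*

*(ii) The quadratic form $J$ is finite and positive definite on $T$. If $n\rho\to0$ and $n^4\rho^3\to\infty$, then*
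$$\mathcal R_n\sim\frac{\tau^2}{n^4\rho^3},\qquad\text{where }\ \tau^2=\max_{h\in T\setminus\{0\}}\frac{(\ell\cdot h_\alpha)^2}{J(h)}\in(0,\infty).$$

### 5.1. Proof of Theorem 5.1(i)

For $f\in\mathbf 1^\perp$, consider the curve $\alpha_q(u)\propto\alpha_qe^{uf_q}$ with $\pi$ fixed. At $u=0$,
$$\ell\cdot\dot\alpha=\langle g,f\rangle,\qquad \dot P_{qr}/P_{qr}=f_r-(Pf)_q,\qquad \dot m=m\odot(I+P)f.\tag{5.1}$$
The information in $(Z,Y)$ is $n\langle f,(I-P^2)f\rangle+O(1)$, uniformly along the curve, with $P$ and $m$ evaluated at $u$. Take $f=(I-P^2)^{-1}g$ in (4.4). Letting $n\to\infty$ and then $b\to0$ gives the lower bound.

For the upper bound, fix $\theta$ near $\theta_0$ and evaluate all quantities at $\theta$. Put $\varphi=(I+P)^{-1}g$. By (5.1), $\ell\cdot\dot\alpha=\varphi\cdot\dot m$, and $\dot m$ ranges over all vectors with sum zero. So $\varphi$ represents the derivative of $m\mapsto\ell\cdot S(m,\pi)$ along the simplex. Taylor's formula, (2.3) and (3.5) give
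$$\ell\cdot(\widehat\alpha-\alpha)=\frac1n\sum_{i=1}^n\varphi(Z_i)+\zeta_n,\qquad \mathbb E\zeta_n^2\le\frac C{n\varepsilon}.$$
Summing covariances with (2.2), we see that $n$ times the mean square error converges, uniformly in $\theta$, to
$$\langle\varphi,(I+P)(I-P)^{-1}\varphi\rangle=\langle g,(I-P^2)^{-1}g\rangle.$$
This expression is continuous in $\theta$, which proves (i). ∎

### 5.2. Proof of Theorem 5.1(ii)

**Step 1: the form $J$.** Let $h\in T$, and take a curve in the level set of $\Psi$ with tangent $h$ at $u=0$. Let $F\in\mathcal F_3$ have largest gap $j\ge1$ between successive offsets at a node. At that gap, write $R^j=\Pi+(R^j-\Pi)$.

The first term contributes to $t^\delta(F)$ a product of two densities $t^\delta$ of order at most two. These are constant along the curve, by Step 2 of the proof of Proposition 4.2. Applying (2.2) to the second term gives
$$|\dot t^\delta(F)|\le C\lambda^j,\tag{5.2}$$
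uniformly in $u$ and in $\delta\in[0,\delta_0]$. There are $O(j+1)$ patterns with largest gap $j$, and $t^\delta(F)\ge\delta_0^3$. Taking $\delta=0$ shows that $J(h)<\infty$.

If $J(h)=0$, all densities of order at most three have zero derivative in the direction $h$. By Section 3.3, $\theta$ is locally a smooth function of finitely many of them. Hence $h=0$, and $J$ is positive definite. Since $h_\alpha$ can be any vector with sum zero, we also have $\tau^2>0$.

**Step 2: the lower bound.** We return to the richer experiment of Proposition 4.2 and show that its extra information is negligible as $\delta\to0$.

Plain components with at most two edges contribute nothing to (4.1). Apart from the plain components with three edges, all others consist of $4$-exceptional edges. By (4.3), they contribute at most $C_\delta(n\varepsilon^4+\varepsilon)$.

Consider a plain component with pattern $F\in\mathcal F_3$. The leftmost endpoints in its four segments can be matched to the nodes of $F$ in $\mathrm{aut}(F)$ ways. Each choice of these four positions prescribes three distinct candidates. The expected number of such components is therefore at most
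$$\frac{n^4(\rho/\delta)^3}{\mathrm{aut}(F)}.$$

Let $p(x)$, $x\in\{0,1\}^3$, be the law of the three marks. By inclusion–exclusion and (4.2), $\dot p(x)=\pm\delta^3\dot t^\delta(F)$. Moreover, $p(1,1,1)=\delta^3t^\delta(F)$, and the seven other probabilities are at least $(\delta\delta_0)^2/2$. With $C_0=14/\delta_0^2$, the information of the component satisfies
$$\sum_x\frac{\dot p(x)^2}{p(x)}\le\delta^3\,\dot t^\delta(F)^2\Big(\frac1{t^\delta(F)}+C_0\delta\Big).$$
Consequently,
$$\frac{I_n(u)}{n\varepsilon^3}\le\sum_{F\in\mathcal F_3}\frac{\dot t^\delta(F)^2}{\mathrm{aut}(F)}\Big(\frac1{t^\delta(F)}+C_0\delta\Big)+C_\delta\Big(\varepsilon+\frac1{n\varepsilon^2}\Big).$$
For fixed $\delta$, the last term tends to zero. By (5.2), the series converges uniformly and is continuous in $(\delta,u)$. It equals $J(h)$ at $(0,0)$.

Apply (4.4), let $n\to\infty$, and then let $b,\delta\to0$. For every small $\eta>0$ and every nonzero $h\in T$, we obtain
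$$\liminf_n n\varepsilon^3\mathcal R_n(\eta)\ge\frac{(\ell\cdot h_\alpha)^2}{J(h)}.$$

**Step 3: the upper bound.** For a finite set $\mathcal G\subset\mathcal F_3$, let $J_{\mathcal G}$ be the corresponding partial sum of $J$. It is positive definite on $T$ when $\mathcal G$ is large enough. Use the same notation for its bilinear form. Choose $h^*\in T$ such that $J_{\mathcal G}(h^*,h)=\ell\cdot h_\alpha$ for all $h\in T$, and put
$$\beta_F=\frac{\partial_{h^*}t_{\theta_0}(F)}{\mathrm{aut}(F)\,t_{\theta_0}(F)},\qquad \tau_{\mathcal G}^2=\sum_{F\in\mathcal G}\beta_F^2\,\mathrm{aut}(F)\,t_{\theta_0}(F).$$
Then $\tau_{\mathcal G}^2=J_{\mathcal G}(h^*)=\max_{h\ne0}(\ell\cdot h_\alpha)^2/J_{\mathcal G}(h)$. Since $T$ has finite dimension, $\tau_{\mathcal G}^2\to\tau^2$ as $\mathcal G$ increases to $\mathcal F_3$.

The linear form $h\mapsto\ell\cdot h_\alpha-\sum_F\beta_F\,\partial_ht_{\theta_0}(F)$ vanishes on $\ker D\Psi(\theta_0)$. It therefore equals $\gamma\cdot D\Psi(\theta_0)$ for some vector $\gamma$. Define
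$$\Lambda(\theta)=\gamma\cdot\Psi(\theta)+\sum_{F\in\mathcal G}\beta_F\,t_\theta(F),\qquad \Delta(\theta)=\ell\cdot\alpha-\Lambda(\theta).$$
The derivative of $\Delta$ vanishes at $\theta_0$, so $\Delta$ is $C\eta$-Lipschitz on the ball of radius $\eta$.

Let $\widehat\Lambda$ be obtained from $\Lambda$ by substituting empirical densities. Let $\widetilde\theta$ be the projection of $\widehat\theta$ on the ball. We estimate $\ell\cdot\alpha$ by $\widehat\Lambda+\Delta(\widetilde\theta)$.

By Theorem 3.1,
$$\mathbb E\big(\Delta(\widetilde\theta)-\Delta(\theta)\big)^2\le\frac{C\eta^2}{n\varepsilon^3}.$$
By (3.1), the coordinates of $\Psi$ are estimated with mean square error $O(1/(n\varepsilon^2))=o(1/(n\varepsilon^3))$. Hence (3.2) gives, uniformly on the ball,
$$n\varepsilon^3\,\mathbb E\big(\widehat\Lambda-\Lambda(\theta)\big)^2=\tau_{\mathcal G}^2+O(\eta)+o(1).$$
It follows that $\limsup_n n\varepsilon^3\mathcal R_n(\eta)\le\tau_{\mathcal G}^2+O(\eta)$. Let $\eta\to0$, and then let $\mathcal G$ increase to $\mathcal F_3$. ∎

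## 6. Comparison with uniform sampling

Under *uniform sampling*, the types are independent with law $\alpha$. Given the types, all pairs are connected independently with probabilities $\rho\pi_{Z_iZ_j}$. Again, only the graph is observed.

**Proposition 6.1.** *Let $Q\ge3$ and $k=\max\{4,\,1+\lfloor\log_4Q\rfloor\}$. Under uniform sampling with $\varepsilon\le1$, for every ball $\mathcal B$, large $n$ and every estimator,*
$$\sup_{\theta\in\mathcal B}\mathbb E_\theta|\widehat\alpha-\alpha|^2\ge c\min\Big\{1,\frac1{n\varepsilon^k}\Big\}.$$
*Consistency at every point of $\mathcal B$ requires $\rho\gg n^{-1-1/k}$.*

*Proof.* The proof of Proposition 4.2 applies with each vertex as its own segment and with all pairs eligible as candidates. All offsets are zero, so the relevant densities are the ordinary tree densities, computed with $m=\alpha$. By the argument of Section 4.2, it suffices to find a curve in $\mathcal B$ with $\dot\alpha\ne0$ along which the densities of trees with fewer than $k$ edges are constant.

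For $k=4$, these densities are
$$\langle d,\mathbf 1\rangle,\qquad\langle d,d\rangle,\qquad\langle d,d\odot d\rangle,\qquad\langle d,Wd\rangle .$$
Choose an interior point of $\mathcal B$ where $d=\pi\alpha$ has distinct entries. The linear map $\pi\mapsto d$ is onto. As $Q\ge3$, the Vandermonde determinant shows that the first three densities have independent derivatives in $\pi$. Moving $\pi$ in the direction $\bar d\,\bar d^T$ leaves $d$ unchanged and changes the fourth density at rate $\langle\bar d,\bar d\rangle^2>0$. The derivative in $\pi$ thus has rank four, and the implicit function theorem gives the curve.

For $k>4$, we have $4^{k-1}\le Q$. The number of unlabelled trees with $j\ge1$ edges is at most the $j$th Catalan number, hence at most $4^{j-1}$. There are therefore at most $(4^{k-1}-1)/3<Q-1$ densities to hold constant. Fix $\pi$ at its value at the centre of $\mathcal B$. Among the $\alpha$ with $(\alpha,\pi)$ in the interior of $\mathcal B$, choose one where the derivative of these densities in $\alpha$ has maximal rank. The constant rank theorem gives the curve. ∎

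For every $Q\ge3$ and $n^{-4/3}\ll\rho\le n^{-5/4}$, the walk thus estimates $\alpha$ at all regular parameters, whereas a uniform sample cannot do so on any ball. The upper exponent of this range can be taken arbitrarily close to $-1$ by taking $Q$ large.

## 7. Conclusion

For generic parameters, the dense model of Tran and Vo can be thinned to any density $\rho\gg n^{-4/3}$, and no further, while remaining estimable from its adjacency matrix. Once $n\rho\to\infty$, their algebraic de-biasing equation, applied to the preliminary estimates of Section 3, attains the exact local minimax risk for the class proportions. For $n^{-4/3}\ll\rho\ll n^{-1}$, that risk is determined by clusters of three chords. The order of the visits gives these clusters enough shapes to identify any fixed number of classes.

Several cases are not covered. When $n\rho$ or $n^4\rho^3$ has a finite positive limit, we obtain the order of the risk but not its constant. The constants depend on $Q$ and on the distance to the non-regular parameters, and we do not classify those parameters for $Q\ge3$. Finally, the threshold concerns the observation of $Y$ alone. It need not hold when the positions, the types or the population degrees of the participants are also reported.

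## References

[1] E. Abbe, S. Li and A. Sly. Learning sparse graphons and the generalized Kesten–Stigum threshold. arXiv:2006.07695.

[2] E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37 (2009).

[3] S. Athreya and A. Röllin. Dense graph limits under respondent-driven sampling. *Ann. Appl. Probab.* 26 (2016), 2193–2210.

[4] S. Athreya and A. Röllin. Respondent-driven sampling and sparse graph convergence. *Electron. Commun. Probab.* 23 (2018), no. 3.

[5] P. J. Bickel, A. Chen and E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.* 39 (2011), 2280–2301.

[6] P. Bickel, D. Choi, X. Chang and H. Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Ann. Statist.* 41 (2013).

[7] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995), 59–79.

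[8] L. M. Gunderson, G. Bravo-Hermsdorff and P. Orbanz. The graph pencil method: mapping subgraph densities to stochastic block models. *NeurIPS* 36 (2023). arXiv:2402.00188.

[9] D. D. Heckathorn. Respondent-driven sampling: a new approach to the study of hidden populations. *Social Problems* 44 (1997).

[10] D. Hsu, S. M. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.* 78 (2012).

[11] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162 (2015).

[12] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43 (1978).

[13] Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2 (2020).

[14] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35 (1964).

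[15] V. C. Tran and T. P. T. Vo. Estimation of dense stochastic block models visited by random walks. arXiv:2006.08010.

[16] T. P. T. Vo. Chain-referral sampling on stochastic block models. arXiv:1902.04990.

[17] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48 (2020).
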